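# The Price of Adapting Quasi-Monte Carlo Feature Maps to a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fourier feature maps whose frequencies, or nonnegative weights, are chosen to minimize box discrepancy, and ask how well they approximate the kernel outside the box used to choose them. For the Cauchy kernel in any fixed dimension we prove a conservation law: if $s$ features have error at most $s^{-\gamma(b)+o(1)}$ on the box of size $b$, for every $b$, then $\int_0^\infty\gamma(b)\,d\tanh(\pi b/2)\le1$. We determine all achievable functions $\gamma$. They are the same whether one moves equally weighted frequencies or reweights a Halton or Monte Carlo sequence. The minimal discrepancy on one box is $s^{-\alpha(b)+o(1)}$, where $\alpha(b)=1/\mathrm{AGM}(1,\tanh(\pi b/2))>1$, which improves on the known quasi-Monte Carlo rate. However, every minimizer is polynomially worse than plain Monte Carlo on the box of size $b+0.63$. For the Gaussian kernel the minimal discrepancy is $s^{-(1/2+o(1))\log\log s}$, and every minimizer loses to Monte Carlo on the box of size $0.57\sqrt{\log s}$.

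## 1 Introduction

Kernel methods become cheaper on large datasets when the kernel is replaced by an inner product of a moderate number of explicit features. For shift-invariant kernels, the construction of Rahimi and Recht (2007) starts from Bochner's representation
$$k(u)=\int_{\mathbb R^d}e^{-iu\cdot w}p(w)\,dw,$$
in which $u$ is the difference of two data points and $p$ is a probability density. A measure $\mu=\sum_{l=1}^s\xi_l\delta_{w_l}$ with $\xi_l\ge0$ gives the features $\sqrt{\xi_l}\,e^{-ix\cdot w_l}$ and the approximate kernel
$$\hat\mu(u)=\sum_{l=1}^s\xi_le^{-iu\cdot w_l}.$$
With equal weights, Monte Carlo (MC) frequencies have error of order $s^{-1/2}$. For the Gaussian and Cauchy kernels, quasi-Monte Carlo (QMC) frequencies reduce this to $s^{-1+o(1)}$ on bounded sets.

Avron, Sindhwani, Yang and Mahoney (2014) measure the error by the *box discrepancy*. Up to normalization, this is the root mean square of $k-\hat\mu$ over a box. They propose to minimize it, either over the frequencies (*global adaptive* sequences) or over nonnegative weights on a Halton sequence (*weighted* sequences). They often obtain better predictions by optimizing on a box two or four times smaller than the one containing the data. They also report a case in which continued optimization on a smaller box increases the maximum error.

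This raises the question that we study: *what does minimizing the discrepancy on one box force the error to be on the others?* One might expect that some minimizers extrapolate well and others badly. We show that all minimizers have the same error exponent on each larger box, and that it soon falls below the MC exponent. For the Cauchy kernel, any polynomial gain over the Halton sequence on one box forces a polynomial loss on another.

Section 2 gives the background. Section 3 describes the construction behind our upper bounds. Section 4 proves the conservation law and characterizes the achievable error exponents. Section 5 determines the behavior of optimal adaptive sequences, and Section 6 evaluates the resulting formulas.

## 2 Preliminaries

### 2.1 Notation

The dimension $d$ is fixed and $L=\log s$. Unless another limit is indicated, $o(1)$ refers to $s\to\infty$. Constants $C$ do not depend on $s$. We write $\hat f(u)=\int e^{-iu\cdot w}f(w)\,dw$. Lengths are measured in units of the bandwidth, and we treat two kernels:

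| Kernel | $k(u)$ | Norm $\Vert\cdot\Vert$ | Dual norm $\Vert\cdot\Vert_*$ | $V(r)$ |
|---|---|---|---|---|
| Cauchy | $\prod_j(1+u_j^2)^{-1}$ | $\ell^1$ | $\ell^\infty$ | $\lvert r\rvert$ |
| Gaussian | $\exp(-\sum_ju_j^2/2)$ | $\ell^2$ | $\ell^2$ | $r^2/2$ |

In both cases $p(w)$ is proportional to $e^{-V(\|w\|)}$. Fix a shape $a\in(0,\infty)^d$ with $\|a\|_*=1$, and let $\Box b=\prod_j[-ba_j,ba_j]$ for $b>0$. Define
$$D_b(\mu)^2=\frac1{\operatorname{Vol}(\Box b)}\int_{\Box b}|k-\hat\mu|^2\,du,\qquad E_b(\mu)=\max_{\Box b}|k-\hat\mu|.$$
By the average case theorem of Avron et al., $D_b$ is the normalized box discrepancy.

**Definition 1 (Base Sequence).** A sequence $w_1,w_2,\dots$ in $\mathbb R^d$ is a *base sequence* if:

- **(B1)** $\max_{l\le s}V(\|w_l\|)\le(1+o(1))L$;
- **(B2)** for every $\delta>0$ and all large $s$, every axis-parallel box of $p$-measure at least $s^{-1+\delta}$ contains one of $w_1,\dots,w_s$.

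An MC sequence is almost surely a base sequence. Both properties follow from the Borel–Cantelli lemma. For (B2), transform to the unit cube and take a union bound over boxes with vertices in $s^{-2}\mathbb Z^d$.

The Halton sequence $(t_l)_{l\ge1}$, transformed by the inverse distribution functions, is also a base sequence. Its discrepancy bound gives (B2). Property (B1) follows from $V(\|w_l\|)\le-\sum_j\log\min(t_{lj},1-t_{lj})$ and the theorem of Hartinger, Kainhofer and Ziegler (2005) that $\prod_j\min(t_{lj},1-t_{lj})\ge c_\delta l^{-1-\delta}$ for every $\delta>0$.

**Definition 2 (Schemes and Attainable Exponents).** In the *global scheme*, $\mu_s$ gives weight $1/s$ to each of $s$ arbitrary points. In the *weighted scheme*, $\mu_s$ gives arbitrary nonnegative weights to the first $s$ points of a fixed base sequence. A *family* is a sequence $(\mu_s)$ in one of these schemes. It *attains* a function $\gamma:(0,\infty)\to[0,\infty)$ if
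$$D_b(\mu_s)\le s^{-\gamma(b)+o(1)}\quad\text{for every fixed }b>0.$$

The weights need not sum to one, and the point sets of the global scheme need not be nested.

The equally weighted Halton sequence attains $\gamma\equiv1$. In fact it has $E_b\le s^{-1+o(1)}$ uniformly for $b\le L$. To see this, clip each coordinate of $w$ to $[-2L,2L]$ in the integrand and apply the Koksma–Hlawka inequality.

### 2.2 Related Work

Sriperumbudur and Szabó (2015) analyze the uniform error of MC features. For the two kernels considered here, Huang, Sun and Huang (2024) and Huang and Huang (2025) prove bounds $(\log s)^{O(d)}/s$ for QMC and randomized QMC features. These are the best equal-weight rates that we know of. Hayakawa (2026) bounds the error of convex reweighting of $s$ independent samples by a spectral tail plus a term of order $m/s$, where $m$ is a truncation level. See also Neumayer, Schäfer and Ullrich (2026) on positive rules with random nodes. Our rates are faster than $1/s$ by a power or more, and they have matching lower bounds.

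When nodes and weights are both free, Dao, De Sa and Ré (2017) obtain superpolynomial rates for subgaussian spectra. They observe experimentally that sparse-grid features fall behind random features on large domains. Rules with free nodes and weights lie outside both of our schemes.

Harmonic measure is the classical tool for bounding the worst possible loss in analytic continuation; see Trefethen (2020). In our problem every optimizer incurs that loss. The conservation law resembles the "waterbed" integrals of control theory (Freudenberg and Looze, 1985). The elliptic modulus in Theorem 9 also appears in Widom's (1964) eigenvalue asymptotics for exponentially decaying spectra.

Our proofs use several existing ideas. Controlling the extreme node of an equal-weight rule through its weight goes back to Bernstein; see Peled (2010). The inequality $|\varphi(x+iy)|\le\varphi(iy)$ for characteristic functions is combined with potential theory by Michelen and Sahasrabudhe (2019) and by Eremenko and Fryntov (2021). Lemma 12 is a crude form of the topological argument of Bondarenko, Radchenko and Viazovska (2013) and of the duality argument of Mhaskar, Narcowich and Ward (2001).

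### 2.3 Potential Theory in a Strip: an Overview

We use the maximum principle, the two-constants theorem and the Riesz decomposition as presented by Ransford (1995), together with the following facts.

**Compactness** (Hörmander, 1983, Theorem 4.1.9). Let $v_s$ be subharmonic on $\mathbb C$, locally uniformly bounded above, and bounded below at one fixed point. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $v$, and along it $\limsup v_s\le v$ everywhere.

Continuous upper bounds on open sets pass to $v$, by averaging over discs. So do constant upper bounds on segments: for a nondegenerate closed segment $I$,
$$\limsup_s\max_Iv_s\le c\quad\Longrightarrow\quad v\le c\text{ on }I.\tag{1}$$
Indeed, the two-constants theorem in a disc containing $I$ gives a continuous asymptotic majorant that equals $c$ on $I$.

**Poisson extension.** Let $\Sigma=\{|\operatorname{Im}z|<1\}$. For a bounded function $h$ on $\mathbb R$, set $\mathcal Ph=h$ on $\mathbb R$ and
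$$\mathcal Ph(x+iy)=\int_{\mathbb R}\frac{\sin\pi|y|}{2(\cosh\pi(x-t)-\cos\pi y)}\,h(t)\,dt,\qquad0<|y|<1.$$
In each half of $\Sigma$ this is the bounded harmonic function with boundary values $h$ and $0$. As $x+iy\to i$, the kernel divided by $1-y$ tends to $\frac\pi4\operatorname{sech}^2(\pi t/2)$. For even $h$, dominated convergence gives
$$\mathcal Ph(x+iy)=(\langle h\rangle+o(1))(1-y),\qquad\langle h\rangle:=\int_0^\infty h(b)\,d\tanh\frac{\pi b}2.\tag{2}$$
If $H\ge0$ is superharmonic on $\Sigma$, and $h\le H|_{\mathbb R}$ is bounded and lower semicontinuous, then $\mathcal Ph\le H$.

**Green function.** For real $t$, the Green function of $\Sigma$ is $\mathcal G(z,t)=-\log|\tanh(\pi(z-t)/4)|$.

## 3 Folding the Spectral Tail: Our Construction

With $s$ points, either scheme can reproduce $p$ very accurately in the region where $p$ is much larger than $1/s$. Discarding the remaining tail costs about $1/s$. We instead replace the tail by a small signed perturbation of $p$ inside that region, chosen to have almost the same Fourier transform on the box. This is done separately on each line through the origin, so the exponents do not depend on $d$.

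Write a sample from $p$ as $r\theta$, where $\|\theta\|=1$ and $r\in\mathbb R$ is independent of $\theta$, with density $p_0(r)\propto|r|^{d-1}e^{-V(r)}$. For functions of $r$, let
$$\|f\|_{(\tau)}^2=\int_{\mathbb R}|f|^2W_\tau\,dr,\qquad W_\tau(r)=\begin{cases}\cosh2\tau r&\text{(Cauchy)},\\ e^{\tau r^2}&\text{(Gaussian)}.\end{cases}$$
Fix $\tau\in(1/2,1)$ and $0<\lambda_1<\lambda_2<1$. The input is an orthogonal projection $\Pi=\Pi_s$ of $L^2(W_\tau)$ such that, for large $s$,
$$\|\Pi f\|_{(1)}\le s^{(1-\tau)\lambda_1}\|f\|_{(\tau)}\quad\text{for all }f.\tag{3}$$

**Algorithm 1 (Folded Fourier Features).**

1. Define $\rho>0$ by $V(\rho)=\lambda_2L$. Let $\Omega$ be the union of the cubes $Q_j=j+[-1,1]^d$ with $j\in\mathbb Z^d$ and $\|j\|\le\rho+d$.
2. Let $\chi$ be multiplication by $1_{|r|>\rho}$. For each $\theta$, set
$$p_\theta(r)=p_0(r)1_{r\theta\notin\Omega},\qquad f_\theta=(I-\chi\Pi)^{-1}p_\theta,\qquad g_\theta=(I-\chi)\Pi f_\theta.$$
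3. On the line through $\theta$, replace the tail $p_\theta$ by $\operatorname{Re}g_\theta$.
4. Normalize, and discretize cube by cube, preserving moments up to degree $\lceil L^2\rceil$.

**Proposition 3 (Error of Folded Features).** *Assume (3), and let*
$$\varepsilon_\Pi(b)=\sup\big\{|\widehat{(f-\Pi f)}(x)|:\ \|f\|_{(\tau)}\le1,\ |x|\le b\big\}.$$
*In either scheme, Algorithm 1 yields a family with $E_b(\mu_s)\le2\varepsilon_\Pi(b)+e^{-L^2}$ for every fixed $b$ and all large $s$.*

## 4 Theoretical Analysis and a Conservation Law

The proofs for Sections 3–5 are collected in Appendix A. We first record that average and maximum errors are interchangeable once the rate $1/s$ is beaten on some box.

**Proposition 4 (Average and Maximum Error).** *Suppose $D_b(\mu_s)\le s^{-1-\delta}$ for some fixed $b,\delta>0$. Then, for large $s$, the measure $\mu_s$ has mass at most $4$ and is supported in a ball of radius $s^{o(1)}$. For every fixed $B_0>0$, uniformly in $B_0\le B\le L$,*
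$$D_B(\mu_s)\le E_B(\mu_s)\le s^{o(1)}\big(D_B(\mu_s)+e^{-L^2}\big).$$

**Definition 5 (Profile).** A *profile* is the restriction $h$ to $\mathbb R$ of a nonnegative superharmonic function on $\Sigma$, such that $h$ is even, nonincreasing on $[0,\infty)$, and satisfies $\langle h\rangle\le1$.

Our main result describes the errors that can be achieved on all boxes simultaneously.

**Theorem 6 (Attainable Exponents).** *For the Cauchy kernel and any $\gamma:(0,\infty)\to[0,\infty)$, the following are equivalent:*

1. *$\gamma$ is attained in the global scheme;*
2. *$\gamma$ is attained in the weighted scheme;*
3. *$\gamma\le h$ on $(0,\infty)$ for some profile $h$.*

*The third condition holds even if $\gamma$ is attained only along an infinite set of values of $s$.*

At the level of exponents, the convex problem of reweighting is therefore exactly as powerful as the nonconvex problem of moving the frequencies. Avron et al. found the two competitive in their experiments.

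**Corollary 7 (Conservation Law).** *For the Cauchy kernel, every measurable attainable $\gamma$ satisfies*
$$\int_0^\infty\gamma(b)\,\frac\pi2\operatorname{sech}^2\frac{\pi b}2\,db\le1.$$

The Halton sequence gives equality. Since profiles are monotone, we also obtain the following.

**Corollary 8 (No Uniform Improvement on Halton).** *For the Cauchy kernel, no family attains an exponent greater than $1$ on one box and at least $1$ on all the others.*

## 5 Adaptive QMC Sequences Outside Their Box

Let $D_b^*(s)$ be the infimum of $D_b$ in the chosen scheme. Call a family *$b$-optimal* if
$$\log D_b(\mu_s)=(1+o(1))\log D_b^*(s).$$
This includes exact minimizers and all families within a factor $s^{o(1)}$ of the infimum. Each theorem below holds in both schemes, for every dimension and every box shape.

**The Cauchy Kernel.** Put $q=\cosh(\pi b/2)$. For $B\ge b$, define
$$\alpha(b,B)=\frac2\pi\int_0^{\arcsin(q/\cosh(\pi B/2))}\frac{d\vartheta}{\sqrt{1-q^{-2}\sin^2\vartheta}}.\tag{4}$$
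Gauss's formula for the arithmetic–geometric mean gives
$$\alpha(b):=\alpha(b,b)=\frac1{\mathrm{AGM}(1,\tanh(\pi b/2))}>1.$$

**Theorem 9 (Optimal Rate and Forced Overfitting).** *For the Cauchy kernel, $D_b^*(s)=s^{-\alpha(b)+o(1)}$. Every $b$-optimal family satisfies*
$$D_B(\mu_s)=s^{-\alpha(b,B)+o(1)}\quad\text{for every fixed }B\ge b.$$

Replacing $q^{-2}$ by $1$ in (4), and using $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, gives
$$\alpha(b,b+t)<\frac2\pi\log\coth\frac{\pi t}4.$$
The right side is below $1/2$ for $t\ge0.63$. Hence, whatever $b$ is, every optimizer is polynomially worse than MC on $\Box(b+0.63)$. Its exponent then tends to zero exponentially fast in $t$.

**Adaptation With a Guarantee.** One can limit this loss by requiring a prescribed exponent $c$ on all boxes. The next result gives the exact cost of that requirement.

**Theorem 10 (Optimal Tradeoff).** *For the Cauchy kernel, fix $0\le c<1$. Among families that attain the constant exponent $c$, the best exponent on $\Box b$ is*
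$$A_c(b)=\frac2\pi\int_0^{\pi/2}\sqrt{\frac{q^2-c^2\sin^2\vartheta}{q^2-\sin^2\vartheta}}\;d\vartheta>1.$$
*This exponent is attained. Any such family attaining it has $D_B(\mu_s)=s^{-c+o(1)}$ whenever $c\cosh(\pi B/2)\ge q$.*

Taking $c=1/2$ gives features that beat the QMC exponent on a chosen box and keep the MC exponent on every other one.

**The Gaussian Kernel.** Here the gain is superpolynomial, and the loss appears at distances of order $\sqrt{\log s}$.

**Theorem 11 (Gaussian Kernel).** *For the Gaussian kernel and every fixed $b$,*
$$D_b^*(s)=s^{-(1/2+o(1))\log\log s}.$$
*Every $b$-optimal family is $B$-optimal for all fixed $B$. For every fixed $0<t<1$, it satisfies*
$$D_{t\sqrt{2\log s}}(\mu_s)=s^{-\psi(t)+o(1)},\qquad\psi(t)=\log\frac1t-\frac{1-t^2}2.$$

The function $\psi$ is decreasing and $\psi(0.4)<1/2$. So every optimizer is polynomially worse than MC on the box of size $0.57\sqrt{\log s}$. The unoptimized Halton sequence still has error at most $s^{-1+o(1)}$ there.

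## 6 Numerical Values

The table evaluates Theorems 9 and 10. Its entries come from the formulas, not from experiments. The comparison exponents are $1$ for Halton and $1/2$ for MC.

| $b$ | Optimal exponent on $\Box b$ | Forced exponent on $\Box2b$ | Forced exponent on $\Box4b$ | $B$ with $\alpha(b,B)=1/2$ | $A_{1/2}(b)$ |
|---|---|---|---|---|---|
| 1/4 | 1.54 | 0.70 | 0.29 | 0.68 | 1.43 |
| 1/2 | 1.22 | 0.36 | 0.07 | 0.82 | 1.17 |
| 1 | 1.04 | 0.14 | 0.006 | 1.24 | 1.03 |

In these examples, most of the gain over Halton is compatible with an MC guarantee on all boxes. The last part of the gain causes the severe loss.

## 7 Conclusion and Future Work

For the Cauchy and Gaussian kernels, minimizing box discrepancy improves the rate of QMC features, and reweighting achieves the same exponents as moving the frequencies. Near-optimality on one box also determines the error outside it, where the optimized features eventually lose to random ones.

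Our results are asymptotic in $s$ for fixed $d$, and we have not quantified the $o(1)$ terms. They do not predict the size of the effect at the dimensions and sample sizes used by Avron et al. Finite-sample versions remain open, as does a Gaussian analogue of the full characterization in Theorem 6.

## Appendix A. Technical Details

### A.1 Proof of Proposition 3

We use the Markov and Nikolskii inequalities in the following form. Let $P$ be a polynomial of degree at most $n$, and let $Q=[-1,1]^d$. On the $n^{-2}$-neighborhood $Q'$ of $Q$, the polynomial and its first two derivatives are bounded by $Cn^C\int_Q|P|$.

**Lemma 12.** *Let $\nu$ be a probability measure on $Q$ with density at least $1/K$. There is $A=(2nK)^{C}$, with $C$ depending only on $d$, such that:*

*(a) for every integer $N\ge128A^{12}$, some $N$ equally weighted points of $[-2,2]^d$ have the same moments as $\nu$ up to degree $n$;*

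*(b) every finite $1/(2A)$-dense subset of $Q$ supports a nonnegative measure with those moments.*

*Proof.* (a) Let $\mathcal V$ be the space of real polynomials of degree at most $n$ and $\nu$-mean zero, with Hilbert norm $[P]=(\int|\nabla P|^2d\nu)^{1/2}$. Choose $A\ge\max(n^2,\dim\mathcal V)$ so that $P$, its gradient and its Hessian are bounded by $A[P]$ on $Q'$.

Draw $x_1,\dots,x_N$ independently from $\nu$, and write $\operatorname{avg}$ for the average over these points. For an orthonormal basis $(P_j)$ of $\mathcal V$, the expectation of
$$\sum_j(\operatorname{avg}P_j)^2+\sum_{j,l}(\operatorname{avg}\nabla P_j\cdot\nabla P_l-\delta_{jl})^2$$
is at most $\delta^2:=2A^6/N$. We can therefore fix points such that, for all $P\in\mathcal V$,
$$|\operatorname{avg}P|\le\delta[P],\qquad\operatorname{avg}|\nabla P|^2\ge(1-\delta)[P]^2.$$

Put $r=1/(2A^3)$, so that $\delta\le r/4$. If $[P]\le r$, the points $x_l+\nabla P(x_l)$ lie in $Q'$. Define a continuous map $T$ from this ball to $\mathcal V$ by
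$$\langle T(P),R\rangle=\operatorname{avg}R(x_l+\nabla P(x_l)),\qquad R\in\mathcal V.$$
For $[P]=r$, Taylor's formula gives
$$\langle T(P),P\rangle\ge-\delta r+(1-\delta)r^2-\tfrac12A^3r^3>0.$$
By Brouwer's theorem, $T$ has a zero. The corresponding displaced points prove (a).

(b) Enlarge $A$ so that $|\nabla P|\le A\int|P|\,d\nu$ on $Q$ for every $P$ of degree at most $n$. If $P\ge0$ on the given subset, then $P\ge-\frac12\int|P|\,d\nu$ on $Q$. Hence $\int P\,d\nu=\int|P|\,d\nu-2\int P_-\,d\nu\ge0$. Farkas' lemma gives the weights. ∎

*Folding.* If $f$ vanishes on $[-\rho,\rho]$, then $\|f\|_{(\tau)}\le\sqrt2\,s^{-(1-\tau)\lambda_2}\|f\|_{(1)}$. Put $\eta=(1-\tau)(\lambda_2-\lambda_1)>0$. By (3), the operator $\chi\Pi$ has norm at most $\sqrt2s^{-\eta}$, so $f_\theta$ is well defined for large $s$.

The set $\Omega$ contains the ball of radius $\rho$, so $\|p_\theta\|_{(\tau)}\le s^{-(1-\tau)\lambda_2+o(1)}$. Uniformly in $\theta$, we obtain
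$$\|f_\theta\|_{(\tau)}\le1,\qquad\|g_\theta\|_{(1)}\le s^{-\eta+o(1)},\qquad p_\theta-g_\theta=f_\theta-\Pi f_\theta.$$

Let $\kappa$ be the average over $\theta$ of the image of $\operatorname{Re}g_\theta(r)\,dr$ under $r\mapsto r\theta$. It is supported in the ball of radius $\rho$. Put $\nu=p1_\Omega+\kappa$. Since $|u\cdot\theta|\le b$ on $\Box b$, we have $|k-\hat\nu|\le\varepsilon_\Pi(b)$ there.

*Positivity.* Let $n=\lceil L^2\rceil$. On $\Omega$ we have $p\ge s^{-\lambda_2-o(1)}$, and $p$ varies by a factor $s^{o(1)}$ on each $Q_j$. Let $U$ be a unit lattice cell in $\Omega$, and let $r_U=\inf_U\|w\|$. By Cauchy–Schwarz,
$$|\kappa|(U)\le s^{-\eta+o(1)}\Big(\int_{|r|\ge r_U}W_1^{-1}\,dr\Big)^{1/2}\le s^{-\eta+o(1)}\inf_Up.$$
Replace $\kappa|_U$ by the polynomial density of degree at most $n$ on $U$ with the same moments up to degree $n$. This density is bounded by $Cn^C|\kappa|(U)$. Thus $\nu$ is replaced by a density equal to $(1+o(1))p$ on $\Omega$. Normalizing its mass changes its Fourier transform by at most $|1-\hat\nu(0)|\le\varepsilon_\Pi(b)$.

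*Discretization.* At each point, divide the density equally among the cubes $Q_j$ containing that point. The centers $j$ form a connected subgraph of $\mathbb Z^d$. Process a spanning tree from its leaves to its root. At each step, transfer mass less than $1/s$ from a cube to its parent, uniformly over their intersection, so that the cube's mass becomes a multiple of $1/s$. The sum of the densities is unchanged, and the root's mass is then also a multiple of $1/s$.

Each density changes by $O(1/s)=o(p)$. Each cube therefore has mass at least $s^{-\lambda_2-o(1)}$, and its normalized density satisfies Lemma 12 with $A=s^{o(1)}$. In the global scheme, apply part (a) with $N$ equal to $s$ times the mass. In the weighted scheme, apply part (b). Its hypothesis follows from (B2), because subcubes of side $1/(2dA)$ have $p$-measure at least $s^{-\lambda_2-o(1)}$.

Each moment-preserving replacement takes place on a set of bounded diameter, and the measures involved have bounded total variation in sum. By Taylor's formula, these replacements change the Fourier transform on $\Box b$ by at most $C(Cb)^{n+1}/(n+1)!\le e^{-L^2}$. ∎

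### A.2 Proof of Proposition 4

In the weighted scheme the support bound follows from (B1). In the global scheme, choose a Schwartz function $f\ge0$ with $f(0)=1$ and spectrum in $\Box b$. Each node $w_l$ satisfies
$$\frac1s\le\int f(w-w_l)\,d\mu_s(w)\le\int f(w-w_l)p(w)\,dw+CD_b(\mu_s).$$
The last integral decays faster than every power of $\|w_l\|$. Hence $\|w_l\|\le s^{o(1)}$.

Let $T=s^{o(1)}$, with $T\ge1$, bound the radius of the support. If the mass exceeded $4$, then $\operatorname{Re}\hat\mu_s\ge2$ on $\Box(1/T)$. This would give $D_b\ge s^{-o(1)}$, a contradiction.

Take $n=\lceil L^2\rceil$. The directional derivatives of $k-\hat\mu_s$ of order $n+1$ are bounded by $(C(T+n))^{n+1}$. Put $\ell=1/(C(T+n))$. On every translate of $\Box\ell$, the error is then within $1/(n+1)!\le e^{-L^2}$ of a polynomial of degree $n$. Every point of $\Box B$ lies in such a translate contained in $\Box B$. Nikolskii's inequality on that translate gives
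$$E_B\le Cn^C\big((B/\ell)^{d/2}D_B+e^{-L^2}\big),$$
as required. ∎

### A.3 Proof of Theorem 6

We begin with a lemma valid for both kernels. Assume the hypothesis of Proposition 4. Let $\|\omega\|_*=1$, where $\omega$ may depend on $s$, and put
$$\varphi(z)=\int\cos(z\,\omega\cdot w)\,d\mu_s(w),\qquad M(y)=\varphi(iy),\qquad X=\max_{w\in\operatorname{supp}\mu_s}|\omega\cdot w|.$$
Positivity of $\mu_s$ gives
$$|\varphi(x+iy)|\le M(y),\qquad|\hat\mu_s((x+iy)\omega)|\le2M(y),\qquad M(y')\le e^{X(y'-y)}M(y),\tag{5}$$
the last for $y'\ge y\ge0$.

By Proposition 4, $M(0)\to1$. The ratio $M(y)/k(iy\omega)$ tends to zero as $y\uparrow1$ in the Cauchy case, and as $y\to\infty$ in the Gaussian case. For large $s$ there is therefore a least $y_*=y_*(\omega)>0$ with
$$|1-M(y_*)/k(iy_*\omega)|=1/2.$$

**Lemma 13.** *In either scheme, $Xy_*\le(1+o(1))L+\log M(y_*)$.*

*Proof.* In the global scheme, $M(y_*)\ge e^{Xy_*}/(2s)$. In the weighted scheme, (B1) gives $V(X)\le(1+o(1))L$. For the Cauchy kernel, use $y_*<1$ and $M(y_*)\ge M(0)$. For the Gaussian kernel, use $Xy_*\le X^2/2+y_*^2/2$ and $M(y_*)\ge e^{y_*^2/2}/2$. ∎

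**Necessity.** Suppose $\gamma$ is attained along an infinite set of values of $s$. If $\gamma\le1$ everywhere, the constant profile $1$ suffices. Otherwise Proposition 4 applies. Take $\omega$ to be any corner of $\Box1$.

For $0\le y\le y_*$ we have $M(y)\le\frac32(1-y)^{-d}$. Apply this at $y=(y_*-1/(1+X))_+$ and use (5). It follows that $M(y_*)\le C(1+X)^d=s^{o(1)}$. By Lemma 13, $Xy_*\le(1+o(1))L$.

The function
$$F_s(z)=1-\varphi(y_*z)/k(y_*z\omega)$$
is entire, even, and real on $\mathbb R$. By (5),
$$|F_s(i)|=\tfrac12,\qquad|F_s(z)|\le s^{o(1)}(1+|z|^2)^d\,s^{(1+o(1))(|\operatorname{Im}z|-1)_+}.\tag{6}$$
For each fixed $b$, Proposition 4 gives
$$|F_s(x)|\le s^{-\gamma(b)+o(1)}\quad\text{for real }|x|\le b/y_*.\tag{7}$$

Define
$$v_s(x+iy)=L^{-1}\max_{|x'|\le|x|}\log|F_s(x'+iy)|.$$
This function is subharmonic. It is upper semicontinuous and even in $x$, so it suffices to check the submean inequality for $x\ge0$. There the maximum is attained at some $x'\in[0,x]$. For small $\zeta$ we have $|x'+\operatorname{Re}\zeta|\le|x+\operatorname{Re}\zeta|$. Hence
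$$v_s(x+iy+\zeta)\ge L^{-1}\log|F_s(x'+iy+\zeta)|,$$
with equality at $\zeta=0$, and the submean inequality follows.

Let $v$ be a subsequential limit. By (6),
$$v(z)\le(|\operatorname{Im}z|-1)_+,\qquad v(i)=0.$$
Thus $H=-v$ is nonnegative and superharmonic on $\Sigma$. Its trace $h$ is even and nonincreasing on $[0,\infty)$, as one sees by comparing averages of $v_s$ over small discs. By (1) and (7), $h\ge\gamma$. We record a sharper form for later use:
$$\text{if }y_*\le y_0\text{ along the subsequence, then }h(b/y_0)\ge\gamma(b).\tag{8}$$

For $K>0$, let $h_K=\min(h,K)$. Then $v\le-\mathcal Ph_K$ in $\Sigma$, while $v(x+iy)\le y-1$ for $y\ge1$. Average over the circle of radius $r$ about $i$. By (2), as $r\downarrow0$,
$$0=v(i)\le\frac r\pi\big(1-\langle h_K\rangle+o(1)\big).$$
Letting $K\to\infty$ gives $\langle h\rangle\le1$. So $h$ is a profile.

**Sufficiency.** First let $h$ be a profile that is the trace of a bounded superharmonic $H\ge0$. The function $\mathcal Ph$ is lower semicontinuous, is at most $H$, and equals $H$ on $\mathbb R$. It is therefore superharmonic. It is also bounded, harmonic off $\mathbb R$, and zero on the two boundary lines. By the Riesz decomposition,
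$$\mathcal Ph(z)=\int_{\mathbb R}\mathcal G(z,t)\,d\sigma(t)$$
for a positive, locally finite measure $\sigma$.

Fix $0<\lambda<\lambda_1<\lambda_2<1$ and $T>0$. For each $s$, choose finitely many distinct points $t_l\in[-T,T]$ so that $L^{-1}\sum_l\delta_{t_l}\to\lambda\sigma|_{[-T,T]}$ weakly. Let $\Pi$ project onto the span of the functions $e^{i\tau t_lr}/\cosh2\tau r$, and set
$$\mathcal B(z)=\prod_l\tanh\frac{\pi(z-\tau t_l)}{4\tau}.$$
We claim that
$$\varepsilon_\Pi(b)\le C\max_{|x|\le b}|\mathcal B(x)|,\qquad\|\Pi f\|_{(1)}\le\sup_{x\in\mathbb R}|\mathcal B(x+i)|\;\|f\|_{(\tau)}.\tag{9}$$

By the Paley–Wiener theorem, the Fourier transform identifies $L^2(W_y)$ with the Hardy space of the strip $y\Sigma$, and
$$4\pi\|f\|_{(y)}^2=\sum_\pm\int|\hat f(x\pm iy)|^2\,dx.$$
The transform of $f-\Pi f$ vanishes at every $\tau t_l$. Since $|\mathcal B|=1$ on the boundary of $\tau\Sigma$, division by $\mathcal B$ preserves its Hardy norm. Evaluation at real points is uniformly bounded in that norm. This proves the first inequality in (9).

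For the second, note that $\widehat{\Pi f}$ is a linear combination of the functions $\operatorname{sech}(\pi(z-\tau t_l)/(4\tau))$. Their poles are also poles of $\mathcal B$. Thus $R=\widehat{\Pi f}/\mathcal B$ is analytic for $\tau\le\operatorname{Im}z\le3\tau$, and decays exponentially at both ends of this strip. Also $R(z+4i\tau)=-R(z)$. The function $N(y)=\int|R(x+iy)|^2dx$ is convex on $[\tau,3\tau]$, so
$$N(1)+N(-1)=N(1)+N(4\tau-1)\le N(\tau)+N(3\tau)=4\pi\|\Pi f\|_{(\tau)}^2.$$
This proves (9).

Next put $y_\tau=2-1/\tau\in(0,1)$. The identity $\tanh(z+i\pi/2)=\coth z$ gives
$$\log|\mathcal B(x+i)|=\sum_l\mathcal G(x/\tau+iy_\tau,t_l)\le L\big(\lambda\,\mathcal Ph(iy_\tau)+o(1)\big).$$
The bound is uniform in $x$. Here we used equicontinuity of the kernels in $t$, and the fact that a convolution of two even unimodal functions is largest at zero. By (2) and $\langle h\rangle\le1$, we have $\lambda\,\mathcal Ph(iy_\tau)<(1-\tau)\lambda_1$ whenever $\tau$ is close enough to $1$. Hence (3) holds.

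On the real axis, $-\log|\mathcal B(x)|=\sum_l\mathcal G(x/\tau,t_l)$. Truncate $\mathcal G$ at height $T$ and use weak convergence. Proposition 3 then gives, in either scheme,
$$\liminf_s\frac{\log(1/E_b(\mu_s))}L\ge\lambda\min_{|x|\le b/\tau}\int_{[-T,T]}\min(\mathcal G(x,t),T)\,d\sigma(t).$$
As $T\to\infty$, these continuous potentials increase to $h$. By compactness, the right side tends to $\lambda h(b/\tau)$.

A profile is right-continuous on $(0,\infty)$, being nonincreasing and lower semicontinuous. We can therefore approach $h$ at any finite set of values of $b$ by taking $\lambda$ and $\tau$ near $1$ and $T$ large. For unbounded $H$, first replace it by $\min(H,K)$ with $K$ large. A diagonal choice gives one family with $E_b\le s^{-h(b)+o(1)}$ at all rational $b>0$. Monotonicity of $E_b$ and right-continuity of $h$ extend this to all $b$. ∎

### A.4 Proof of Theorems 9 and 10

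*The extremal profile.* Fix $0\le c<1$. The function $Z(z)=\cosh^2(\pi z/2)$ maps the half-strip $\{x>0,\ 0<y<1\}$ onto the upper half-plane. On this half-strip define $\Psi$ by
$$\Psi'(z)=-\sqrt{\frac{q^2-c^2Z(z)}{Z(z)-q^2}},\qquad\Psi(i)=0,$$
using the principal root. The singularity at $b$ is integrable, so $\Psi$ is continuous up to the boundary. Put $H=\operatorname{Re}\Psi$.

The radicand lies in the lower half-plane. Hence $H_x=\operatorname{Re}\Psi'\le0$ and $H_y=-\operatorname{Im}\Psi'\le0$. On the top and left sides the radicand is negative. Thus $H=0$ on the top side and $H_x=0$ on the left side. In particular, $0\le H\le H(0)$.

Extend $H$ to $\Sigma$ by even reflection in both axes. It is harmonic off $\mathbb R$. It is superharmonic, because $H_y(x,0+)\le0$. Define $b_c$ by $c\cosh(\pi b_c/2)=q$, with $b_0=\infty$. On $(b,b_c)$ the derivative $\Psi'$ is real, so $H$ is harmonic across $b<|x|<b_c$. On the rest of the positive axis $\Psi'$ is imaginary. Finally, $\Psi'\to ic$ uniformly in $y$ as $x\to\infty$.

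The trace of $H$ is therefore
$$h(x)=c+\int_{\max(|x|,b)}^\infty\sqrt{\frac{(q^2-c^2Z(t))_+}{Z(t)-q^2}}\;dt.$$
Since $H=\mathcal Ph$ and $\Psi'(i)=i$, formula (2) gives $\langle h\rangle=1$. Thus $h$ is a profile, and Theorem 6 shows that it is attained.

Integrating $-H_y$ along the imaginary axis gives $h(b)=h(0)=A_c(b)$. For $c=0$, the substitution $\sin\vartheta=q/\cosh(\pi t/2)$ gives $h(B)=\alpha(b,B)$ for $B\ge b$.

*Uniqueness.* Let $\tilde h$ be a profile, with superharmonic extension $\tilde H$, such that $\tilde h\ge c$ and $\tilde h(b)\ge A_c(b)$. Then $\tilde H\ge H$ on
$$J=\{x\in\mathbb R:\ |x|\le b\text{ or }|x|\ge b_c\}.$$
The minimum principle on $\Sigma\setminus J$ gives $\tilde H\ge H$ everywhere. But $\langle\tilde h\rangle\le1=\langle h\rangle$, so $\tilde h=h$ almost everywhere. Since $\tilde h$ is monotone and $h$ is continuous, $\tilde h=h$ on $(0,\infty)$.

Now consider a family with exponent $c$ on all boxes and exponent $A_c(b)$ on $\Box b$. For $c=0$, the first condition follows from the second by the mass bound in Proposition 4. Theorem 6 and uniqueness show that no subsequence can have exponent greater than $h(B)$ at any $B$. In other words,
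$$D_B(\mu_s)\ge s^{-h(B)-o(1)}\quad\text{for every }B>0.$$
This proves Theorem 10, the formula for $D_b^*(s)$, and the lower bound in Theorem 9.

*The upper bound in Theorem 9.* Let $c=0$, and let the family be $b$-optimal. For each corner $\omega$ of $\Box1$ we have $y_*(\omega)\to1$. Otherwise (8) would give a profile with value at least $\alpha(b)$ at a point beyond $b$, contradicting uniqueness.

Fix $y<1$. The function $u\mapsto\int\cosh(y\,u\cdot w)\,d\mu_s(w)$ is convex. Its maximum on $\Box1$ is attained at a corner, and so is at most $\frac32(1-y)^{-d}$ for large $s$. For every $u\in\Box1$, the analytic function $z\mapsto(k-\hat\mu_s)(zu)$ is thus bounded by a constant $C_y$ on $y\Sigma$. It is bounded by $E_b$ on $[-yb,yb]$.

The harmonic measure of this segment in $y\Sigma$ is $H(z/y)/\alpha(b)$. The two-constants theorem and Proposition 4 give
$$E_B\le C_yE_b^{\,h(B/y)/\alpha(b)}\le s^{-h(B/y)+o(1)}.$$
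Letting $y\uparrow1$ completes the proof. ∎

### A.5 Proof of Theorem 11

*Construction.* Fix $0<\lambda<\lambda_1<\lambda_2<1$, and choose $\tau<1$ with $\lambda/(2\tau-1)\le\lambda_1$. Put $m=\lfloor\lambda L\rfloor$. Let $\Pi$ project onto $\{P(r)e^{-\tau r^2}:\deg P<m\}$.

For such a polynomial, put $N(t)=\int|P|^2e^{-tr^2}dr$. The three-term recurrence for Hermite polynomials gives $-N'(t)\le(2m/t)N(t)$. If $\Pi f=Pe^{-\tau r^2}$, it follows that
$$\|\Pi f\|_{(1)}=N(2\tau-1)^{1/2}\le\Big(\frac\tau{2\tau-1}\Big)^mN(\tau)^{1/2}\le s^{(1-\tau)\lambda_1}\|f\|_{(\tau)}.$$
This is (3). The moments of $f-\Pi f$ of order less than $m$ vanish, so
$$\varepsilon_\Pi(b)\le\frac{b^m}{m!}\Big(\int r^{2m}e^{-\tau r^2}dr\Big)^{1/2}\le(Cb/\sqrt m)^m.$$
Apply Proposition 3 and let $\lambda\uparrow1$. We obtain $\log D_b^*(s)\le-(\frac12-o(1))L\log L$.

*Scaling limit.* Conversely, suppose that along a subsequence
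$$\log D_b(\mu_s)\le-(\Lambda+o(1))\tfrac12L\log L$$
for a constant $\Lambda\ge1$. By Proposition 4, the same bound holds for $E_b$. Choose arbitrary unit vectors $\omega=\omega_s$, and use the notation of Lemma 13.

If $y_*\ge1$, then $e^X\ge M(y_*)/M(y_*-1)\ge e^{y_*-1/2}/3$, so $X\ge y_*-2$. Lemma 13 gives
$$Xy_*\le(1+o(1))L+y_*^2/2.\tag{10}$$
Together these show $y_*^2\le(2+o(1))L$. Pass to a subsequence on which $y_*^2/(2L)\to Y\in[0,1]$. Define
$$G_s(z)=e^{z^2/4}\big(e^{-z^2/2}-\varphi(z)\big),\qquad v_s(\zeta)=L^{-1}\log|G_s(y_*\zeta)|.$$

For $z=x+iy$, (5) gives $|G_s(z)|\le e^{|z|^2/4}(1+M(y)e^{-y^2/2})$. The product $M(y)e^{-y^2/2}$ is at most $3/2$ for $|y|\le y_*$. Beyond that height it is at most $\frac32e^{(X-y_*)(|y|-y_*)}$. Also $|G_s(iy_*)|=\frac12e^{y_*^2/4}$. By (10), a subsequential limit $v$ of $v_s$ satisfies
$$v(i)\ge Y/2,\qquad v(\zeta)\le Y|\zeta|^2/2+(1-Y)(|\operatorname{Im}\zeta|-1)_+.\tag{11}$$

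Put $\beta=b\min_ja_j/(2\sqrt L)$. For $\zeta\in[-\beta,\beta]$ and large $s$, the point $y_*\zeta\omega$ lies in $\Box b$. Hence $v_s\le-(\Lambda+o(1))\log(1/\beta)$ on this segment. On the closed unit disc, $v_s\le Y/2+o(1)$.

Let $g_\beta(\zeta)=\log|\zeta/\beta+\sqrt{\zeta^2/\beta^2-1}|$ be the Green function of the complement of the segment, with pole at infinity. The maximum principle gives, for $|\zeta|\le1$,
$$v_s(\zeta)\le Y/2+o(1)+(\Lambda+o(1))\Big(g_\beta(\zeta)-\min_{|z|=1}g_\beta(z)\Big).\tag{12}$$
Away from zero, $g_\beta(\zeta)=\log(2|\zeta|/\beta)+o(1)$ uniformly. Therefore
$$v(\zeta)\le Y/2+\Lambda\log|\zeta|,\qquad0<|\zeta|<1.\tag{13}$$

*Uniqueness of the limit.* By (13), the function $U=v-Y/2-\log|\zeta|$ is nonpositive in the punctured disc. It therefore extends subharmonically across zero. Its circular maximum $U^*(t)=\max_{|\zeta|=t}U$ is convex in $\log t$. By (11), $U^*(1)=0$, and as $t\downarrow1$,
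$$U^*(t)\le Y(t^2-1)/2+(1-Y)(t-1)-\log t=O((t-1)^2).$$
Convexity forces $U^*(t)\ge0$ for $t<1$. By the maximum principle, $U\equiv0$ in the open disc. Comparing with (13) gives $\Lambda=1$, which proves the lower bound on $D_b^*(s)$.

Upper semicontinuity now gives $U(1)\ge0$. Near $\zeta=1$, (11) and the vanishing of $U$ in the disc give
$$U(\zeta)\le-(1-Y)(|\zeta|-1)_++O((|\zeta|-1)^2).$$
The submean inequality at $1$ forces $Y=1$. The subsequence and the directions were arbitrary. So, for every $b$-optimal family, $y_*(\omega)\sim\sqrt{2L}$ uniformly in $\omega$, and every limit satisfies
$$v(\zeta)=\tfrac12+\log|\zeta|\qquad(|\zeta|<1).\tag{14}$$

*Errors on larger boxes.* By (5), the proof of (12) still applies when $\varphi(z)$ is replaced by $\hat\mu_s(z\omega)$ in $G_s$. Points of a fixed box $\Box B$ correspond to $|\zeta|=O(\beta)$, where $g_\beta=O(1)$. Hence $\log E_B\le-(\frac12-o(1))L\log L$, and the family is $B$-optimal.

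For fixed $\delta>0$ and real $\delta\le|\zeta|\le1$, the same bound gives, uniformly in $\omega$,
$$L^{-1}\log|(k-\hat\mu_s)(y_*\zeta\omega)|\le\tfrac12+\log|\zeta|-\tfrac12\zeta^2+o(1)=-\psi(|\zeta|)+o(1).$$
For real $|\zeta|\le\delta$, the maximum principle bounds the left side by $\frac12+\log\delta+o(1)$. Take $\delta$ small. Since $\psi$ is decreasing, we obtain $E_{t\sqrt{2L}}\le s^{-\psi(t)+o(1)}$.

Finally, suppose $E_{t\sqrt{2L}}\le s^{-c}$ along a subsequence, and take $\omega=a$. By (1), $v\le-c+t^2/2$ on every closed segment in $(0,t)$. Formula (14) then gives $c\le\psi(t)$. Thus $E_{t\sqrt{2L}}=s^{-\psi(t)+o(1)}$, and Proposition 4 gives the same exponent for $D_{t\sqrt{2L}}$. ∎
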